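# A row-wise backward stable algorithm for the equality constrained indefinite least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward stable methods for the indefinite least squares problem with equality constraints come with normwise error bounds, which lose their meaning when the rows of the data differ widely in size. We give a deterministic algorithm with a row-wise bound. Let the objective and constraint matrices have together $m$ rows and $n$ columns, none of them zero, and let there be $s<n<m$ constraints. Let $u$ be the unit roundoff, assume that $mn^{3/2}u$ is small, and exclude overflow and underflow. Then the computed solution and Lagrange multipliers exactly satisfy the optimality conditions of a problem with the same signature, in which every matrix row and every entry of the right-hand sides has a relative perturbation $O((mn)^{3/2}u)$. The bound involves no growth factor and no condition number. The computed solution is the minimizer of the perturbed problem if the row-wise distance to ill-posedness exceeds this bound. The cost is $O(mn^2+m\log m)$ operations, plus a number of $O(n^3+mn)$ solves that is doubly logarithmic in $1/u$ and in the spread of the row norms.

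*Keywords:* indefinite least squares; equality constraints; row-wise backward error; stiff problems; augmented system.

## 1. Introduction

Let $A\in\mathbb R^{(p+q)\times n}$, $B\in\mathbb R^{s\times n}$ and $\Sigma_{pq}=\mathrm{diag}\{I_p,-I_q\}$. The equality constrained indefinite least squares problem (ILSE) is

$$\min_x\,(Ax-b)^T\Sigma_{pq}(Ax-b)\quad\text{subject to } Bx=d. \tag{1.1}$$

We call it *well posed* if $B$ has rank $s$ and $A^T\Sigma_{pq}A$ is positive definite on $\operatorname{Ker}B$. In that case (Bojanczyk *et al.*, 2003a) its minimizer is determined by the nonsingular augmented system

$$\begin{bmatrix}0&0&B\\0&\Sigma_{pq}&A\\B^T&A^T&0\end{bmatrix}\begin{bmatrix}\lambda\\ \mathbf s\\ x\end{bmatrix}=\begin{bmatrix}d\\ b\\0\end{bmatrix}. \tag{1.2}$$

Without constraints, backward stable methods were given by Chandrasekaran *et al.* (1998) and Xu (2004). A cheaper hyperbolic method is due to Bojanczyk *et al.* (2003b); its error bound is discussed by Grcar (2011). With constraints, Bojanczyk *et al.* (2003a) analysed the GQR–Cholesky method. Mastronardi & Van Dooren (2015) then proved that their antitriangular algorithm is backward stable in a strict sense: the computed $x$ solves a system (1.2) with the same $\Sigma_{pq}$, the same zero blocks and nearby data. Their result does not cover the computed $\lambda$. Diao & Zhou (2018) estimate the backward error of a given approximate solution.

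All these results are normwise, so they allow a small row of $A$ to be changed completely. This can really happen. For $q=s=0$ the antitriangular algorithm is essentially Householder QR without pivoting, whose failure on badly scaled rows was exhibited by Powell & Reid (1969).

The row-wise analyses known to us concern the definite case $q=0$. The closest are those of Powell & Reid (1969) and Cox & Higham (1998) for weighted least squares, and of Cox & Higham (1999) for equality constraints. Their bounds contain growth factors, for which the a priori estimates are exponential in $n$, and they do not bound $\Delta b_i$ in terms of $|b_i|$ alone. Hough & Vavasis (1997) give a forward error bound independent of the weights, also for $q=0$.

In this paper we strengthen the result of Mastronardi & Van Dooren (2015). Put $m=p+q+s$. Under the assumptions of Section 2.1, our computed $\hat x$ *and* $\hat\lambda$ satisfy a system (1.2) whose data are perturbed by

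$$\|\Delta A(i,:)\|\le\epsilon_r\|A(i,:)\|,\quad \|\Delta B(i,:)\|\le\epsilon_r\|B(i,:)\|,\quad |\Delta b_i|\le\epsilon_r|b_i|,\quad |\Delta d_i|\le\epsilon_r|d_i| \tag{1.3}$$

for all $i$, where $\epsilon_r=O((mn)^{3/2}u)$. These bounds imply the normwise ones. Even for ordinary least squares they improve on the row-wise bounds just cited, since there is no growth factor and zeros of $b$ are preserved. They are a special case of Theorem 4.2, which gives a columnwise bound in any prescribed row scaling. All computations use the working precision.

Section 2 fixes the notation and the scaling. The algorithm is presented in Section 3 and its stability is proved in Section 4. Section 5 derives a forward error bound and gives an example, and Section 6 concludes. The linear solver used by the algorithm is treated in the appendix.

## 2. Background

### 2.1 *Definitions and notation*

We write

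$$C=\begin{bmatrix}B\\A\end{bmatrix},\qquad f=\begin{bmatrix}d\\b\end{bmatrix},\qquad z=\begin{bmatrix}\lambda\\ \mathbf s\end{bmatrix},\qquad J=\mathrm{diag}\{0_s,\Sigma_{pq}\},$$

so that (1.2) reads $Jz+Cx=f$, $C^Tz=0$. We assume that $C$ has no zero row or column and that $s<n<m$. (If $s=n$ or $n=m$, a well-posed problem reduces to a square linear system.) If $f=0$ we return the zero solution, so we also take $f\ne0$.

Norms are 2-norms, and absolute values are taken entrywise. The arithmetic is binary, with unit roundoff $u$ a power of two, and without overflow or underflow. Each operation, including the square root, has relative error at most $u$, and scaling by a power of two is exact. We put

$$\eta=mn^{3/2}u$$

and assume that $\eta$ is below a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute.

We use three standard facts (Higham, 2002, Section 3.1, Theorem 8.5, Lemma 19.3 and Theorem 19.4).

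- An inner product $a^Ta'$ of length $k$ has error $O(ku)|a|^T|a'|$.
- The computed solution of a triangular system $T$ of order $k$ is exact for some $T+\Delta T$ with $|\Delta T|\le O(ku)|T|$.
- Applying $k$ computed Householder reflectors of length $l$ to a vector $a$ gives $U(a+\Delta a)$, with $\|\Delta a\|=O(klu)\|a\|$ and $U$ orthogonal and independent of $a$. The same holds for the columns in a Householder QR factorization.

The following construction is classical; see Kahan *et al.* (1982).

**Lemma 2.1.** *Let $Q\in\mathbb R^{m\times n}$, $\xi\ne0$, $v\neq0$ and $v^T\alpha=0$. Then there is a matrix $\Delta Q$ with*

$$(Q+\Delta Q)\xi=\alpha,\qquad (Q+\Delta Q)^Tv=0,\qquad \|\Delta Q\|\le\frac{\|\alpha-Q\xi\|}{\|\xi\|}+\frac{\|Q^Tv\|}{\|v\|}.$$

*Proof.* Take

$$\Delta Q=\frac{(\alpha-Q\xi)\xi^T}{\|\xi\|^2}-\frac{vv^TQ}{\|v\|^2}\Big(I-\frac{\xi\xi^T}{\|\xi\|^2}\Big).$$

The first identity and the bound are immediate, and $v^T(Q+\Delta Q)=(v^T\alpha)\xi^T/\|\xi\|^2=0$. □

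### 2.2 *Scaling the problem*

Let $\Pi=\mathrm{diag}\{\pi_1,\dots,\pi_m\}$ be any matrix of powers of two, and put $\chi=\max_{i,j>s}\pi_i/\pi_j$. To obtain (1.3) we shall take $\pi_i$ close to the norm of row $i$ of $C$. Define

$$\bar C=\Pi^{-1}C,\qquad \bar f=\Pi^{-1}f,\qquad \Omega=\Pi^{-1}J\Pi^{-1}=\mathrm{diag}\{\omega_i\}.$$

Then $\omega_i=0$ for $i\le s$ and $\omega_i=\pm\pi_i^{-2}$ otherwise. For a power of two $\theta$, the substitution $\Pi z=\theta v$ turns (1.2) into

$$\theta\Omega v+\bar Cx=\bar f,\qquad \bar C^Tv=0. \tag{2.1}$$

A parameter of this kind was introduced by Björck (1967); see also Arioli *et al.* (1989). That the right scaling for stability depends on the solution is known from Skeel (1979). Our algorithm will search for $\theta$.

Given $\theta$, call row $i$ *heavy* if $\theta|\omega_i|\le1$ and *light* otherwise. The constraints are always heavy. Put

$$D=\mathrm{diag}\{\max(1,\theta|\omega_i|)\},\qquad \phi=\|D^{-1}\bar f\|>0.$$

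## 3. Solution of the augmented linear system

The algorithm is designed around Lemma 2.1. Write $\alpha=\bar Cx$. The errors in the two equations (2.1) can be absorbed in one small perturbation of $\bar C$ if $v$ and $\alpha$ have comparable norms and are exactly orthogonal. Step 2 achieves the first property. Step 3 achieves the second, up to relative changes in the individual entries of $\bar f$ and $\Omega$.

**Step 1. Orthogonalizing the columns**

Compute a Householder QR factorization of $\bar C$, with triangular factor $R$ and explicit $m\times n$ factor $\hat Q$. Replace any zero diagonal entry $R_{jj}$ by $u\|\bar C(:,j)\|$. There is a matrix $Q$ with orthonormal columns such that

$$\|(QR-\bar C)(:,j)\|=O(\eta)\|\bar C(:,j)\|,\qquad \|\hat Q-Q\|=O(\eta). \tag{3.1}$$

Let $P=QQ^T$. We work with homogeneous triples $w=(v,\alpha,\tau)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, where $\tau$ multiplies the right-hand side. Their size and their residuals are

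$$\nu(w)=(\|v\|^2+\|\alpha\|^2)^{1/2},\qquad r_0(w)=D^{-1}(\tau\bar f-\theta\Omega v-\alpha),\qquad r_1(w)=(I-P)\alpha+Pv.$$

We say that $w$ is *admissible at $\theta$* if $\nu(w)>0$ and $\|r_0\|+\|r_1\|=O(\eta)\nu(w)$. Triples are generated by the following lemma, proved in the appendix.

**Lemma 3.1.** *For a power of two $\theta$ and $|t|\le1/10$, one can compute in $O(mn^2+m\log m)$ operations a triple $w(\theta,t)=(v,\alpha,1)$ with $\nu=\nu(w)>0$ and*

$$\|r_0\|=O(\eta)\nu,\qquad \|r_1\|\le(|t|+O(\eta))\nu,\qquad \operatorname{sign}(t)\,v^T\alpha\ge(|t|/2-O(\eta))\nu^2 .$$

*After one precomputation of the same cost, each $w(\theta,0)$ takes $O(n^3+mn)$ operations.*

**Step 2. Balancing $v$ and $\alpha$**

A triple is of *type I* if the computed norms satisfy $\|v\|\ge\|\alpha\|$, and of *type II* otherwise. We start with one triple of each type.

- At $\theta_{\rm lo}=u/\max_i|\omega_i|$ take $(v,0,0)$, where $v$ is the last column of the full orthogonal factor in Step 1. This uses $n<m$.
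- At $\theta_{\rm hi}=1/(u\min_{i>s}|\omega_i|)$ take $(0,\hat Q\xi,0)$, where $\xi$ is a unit null vector of the first $s$ rows of $\hat Q$, computed by Householder QR. This uses $s<n$.

Bisect the integer interval $[\log_2\theta_{\rm lo},\log_2\theta_{\rm hi}]$. At each midpoint compute $w(\theta,0)$, and let it replace the lower endpoint if it is of type I and the upper endpoint otherwise. After at most $\lceil\log_2(2\log_2(\chi/u))\rceil$ steps we have $\theta_{\rm hi}=2\theta_{\rm lo}$. From now on $\theta=\theta_{\rm lo}$.

Let $w_1$ be the lower triple, normalized so that $\|v_1\|=1$. Let $w_2$ be the upper triple with its $v$-part doubled, normalized so that $\|\alpha_2\|=1$. Put

$$w_0=w_1\ \text{ if }\|\alpha_1\|\ge1/8,\qquad w_0=w_1+w_2/4\ \text{ otherwise.} \tag{3.2}$$

**Step 3. Making $v$ and $\alpha$ orthogonal**

For each row define

$$(y_i,\kappa_i,g_i)=\begin{cases}(v_i,\ \theta\omega_i,\ \bar f_i)&\text{if row $i$ is heavy},\\ (\alpha_i,\ 1/(\theta\omega_i),\ \bar f_i/(\theta\omega_i))&\text{if row $i$ is light}.\end{cases}$$

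The numbers $\kappa_i$ and $g_i$ are computed exactly, $|\kappa_i|\le1$ and $\|g\|=\phi$. If $r_0(w)=0$, then $\tau g_i-\kappa_iy_i$ is the other one of $v_i$ and $\alpha_i$. In that case $v^T\alpha$ equals the quadratic form $F$ below, and $\bar F$ measures the size of its terms:

$$F(w)=\sum_iy_i(\tau g_i-\kappa_iy_i),\qquad \bar F(w)=\sum_i|y_i|\big(|\tau g_i|+|\kappa_iy_i|\big).$$

We denote computed values of $F$ by $\hat F$. The aim is to make $|F|$ small compared with $\bar F$, which may itself be tiny.

*(a) Bracketing a zero.* Let $\delta=c_*\eta$, where $c_*$ is an absolute constant fixed in Section 4. Compute $w_\pm=w(\theta,\pm\delta)$ and normalize so that $\nu(w_\pm)=1$. Let $w'$ be whichever of $w_0\pm w_+/20$ has the larger $\hat F$. Let $w''$ be whichever of $w_0\pm w_-/20$ has the smaller $\hat F$.

*(b) Removing sign changes.* For each of the $2m+1$ coordinates compute $h_j=w''_j-w'_j$. If $h_j=0$, put $\ell_j(a)=w'_j$. Otherwise compute $a_j=-w'_j/h_j$, and let $\ell_j(a)$ be the computed value of $h_j(a-a_j)$.

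We shall prove that $\hat F(\ell(0))>0>\hat F(\ell(1))$. Sort $0$, $1$ and the $a_j\in(0,1)$. A binary search then finds neighbours in this list whose images $w^L,w^R$ under $\ell$ satisfy

$$F_L:=\hat F(w^L)>0\ge F_R:=\hat F(w^R).$$

*(c) Solving the quadratic.* If $F_R=0$, put $w=w^R$. Otherwise compute the value $F_{LR}$ at $(w^L,w^R)$ of the symmetric bilinear form associated with $F$, and $S=(F_{LR}^2-F_LF_R)^{1/2}$. Put $w=a_Lw^L+a_Rw^R$, where $a_L+a_R=1$ and

$$a_L:a_R=\begin{cases}-F_R:(F_{LR}+S)&\text{if }F_{LR}\ge0,\\ (S-F_{LR}):F_L&\text{if }F_{LR}<0.\end{cases} \tag{3.3}$$

*(d) Normalizing.* In the exceptional case $\tau=0$, compute $T=\sum|\kappa_i|y_i^2$ and $\sigma=\sum g_iy_i$, and modify $w$ as follows.

- If $T>0$, set $\tau=uT/\phi$.
- If $T=\sigma=0$, set $\tau=u/\phi$.
- If $T=0\neq\sigma$, set $y_m=u|\sigma|/\phi$ and $\tau=\kappa_my_m^2/\sigma$.

Now $\tau\ne0$ in all cases. Divide $w$ by $\tau$.

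**Step 4. Computing the solution**

Compute $\hat\xi=\hat Q^T\alpha$ and solve $R\hat x=\hat\xi$. Return $\hat x$ and $\hat z=[\hat\lambda^T,\hat{\mathbf s}^T]^T=\theta\Pi^{-1}v$.

Table 1 collects the costs. In IEEE double precision with $\chi\le10^{100}$, Step 2 needs at most ten bisections.

Table 1. *Operation counts*

| Part | Operations |
|---|---|
| Step 1, starting triples, precomputation | $O(mn^2+m\log m)$ |
| Bisection in Step 2 | $O((n^3+mn)\log\log(\chi/u))$ |
| Step 3 | $O(mn^2+m\log m)$ |
| Step 4 | $O(mn)$ |

## 4. Stability

We begin with some elementary estimates. Let $N(w)=\nu(w)+\phi|\tau|$. The maps $r_0$ and $r_1$ are linear, and

$$\|r_0(w)\|+\|r_1(w)\|=O(N(w)),\qquad N(w)\le3\nu(w)+\|r_0(w)\|,\qquad \bar F(w)\le N(w)^2. \tag{4.1}$$

Similarly, $|F(w)-F(\tilde w)|=O(N(w)+N(\tilde w))\,N(w-\tilde w)$. Hence, for triples with $N=O(1)$, the rounding errors in a linear combination with bounded coefficients change $r_0$, $r_1$ and $F$ by $O(u)$.

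Next, we have

$$\tau g_i-\kappa_iy_i=\begin{cases}\alpha_i+(r_0)_i&\text{on heavy rows},\\ v_i+\operatorname{sign}(\omega_i)(r_0)_i&\text{on light rows},\end{cases} \tag{4.2}$$

and $v^T\alpha=((I-P)v+P\alpha)^Tr_1$. Therefore

$$|F(w)-v^T\alpha|\le\|r_0\|\nu(w),\qquad |v^T\alpha|\le\|r_1\|\nu(w),\qquad |\hat F(w)-F(w)|=O(mu)\bar F(w). \tag{4.3}$$

**Lemma 4.1.** *For a suitable absolute constant $c_*$, Step 3 runs to completion. Its output $w=(v,\alpha,1)$ is admissible at $\theta$ and satisfies*

$$\min(\|v\|,\|\alpha\|)\ge\nu(w)/100,\qquad |F(w)|=O(mu)\bar F(w). \tag{4.4}$$

*Proof.* **The triple $w_0$.** Both starting triples in Step 2 are admissible. For the lower one, $\|r_0\|\le u\|v\|$ and $r_1=Pv=O(\eta)$. For the upper one, $r_1=(I-P)\alpha=O(\eta)$ and $r_0=-D^{-1}\alpha$. Here the first $s$ entries of $\alpha$ have norm $O(\eta)$, and $D_{ii}\ge1/u$ for $i>s$.

The midpoint triples are admissible by Lemma 3.1. Each is computed afresh, so errors do not accumulate during the bisection.

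If $(v,\alpha,\tau)$ is admissible at $2\theta$, then $(2v,\alpha,\tau)$ is admissible at $\theta$. Indeed, $\tau\bar f-2\theta\Omega v-\alpha$ is unchanged, and the entries of $D$ decrease by a factor of at most two. Also $\|r_1\|$ at most doubles, because its two terms are orthogonal.

Thus $w_1$ and $w_2$ are admissible at $\theta$. Up to $O(\eta)$, they satisfy $\|\alpha_1\|\le\|v_1\|=1$ and $\|v_2\|\le2\|\alpha_2\|=2$. In either case of (3.2) it follows that

$$\tfrac19\le\|v_0\|,\|\alpha_0\|\le2,\qquad \|r_0(w_0)\|+\|r_1(w_0)\|=O(\eta).$$

In particular $v_0^T\alpha_0=O(\eta)$, by (4.3).

**The sign change.** In this paragraph the constants in $O(\cdot)$ do not depend on $c_*$, provided that $\delta\le1/10$. Write $\beta(w)=v^T\alpha$. The parallelogram identity and Lemma 3.1 give

$$\tfrac12\big[\beta(w_0+w_+/20)+\beta(w_0-w_+/20)\big]=\beta(w_0)+\beta(w_+)/400\ge\delta/800-O(\eta).$$

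Both triples on the left have $r_0=O(\eta)$ and $N=O(1)$. By (4.3), $F(w')\ge\delta/800-O(\eta)$. In the same way, $F(w'')\le-\delta/800+O(\eta)$.

For floating point numbers $a\in[0,1]$ we have

$$|\ell(a)-(1-a)w'-aw''|\le O(u)(|w'|+|w''|). \tag{4.5}$$

Consequently $\hat F(\ell(0))\ge\delta/800-O(\eta)$ and $\hat F(\ell(1))\le-\delta/800+O(\eta)$. We fix $c_*$ so large that these values are positive and negative, respectively. From now on $\delta=O(\eta)$, and $\delta\le1/10$ because $\eta$ is small.

By (4.5), the triple $w$ formed in (c) is within $O(u)$, as measured by $N$, of a convex combination of the four triples $w_0\pm w_+/20$ and $w_0\pm w_-/20$. Hence

$$\|v\|,\|\alpha\|\ge\tfrac1{20},\qquad \nu(w)\le3,\qquad \|r_0\|+\|r_1\|=O(\eta). \tag{4.6}$$

**The relative size of $F$.** If $F_R=0$, the second claim in (4.4) follows from (4.3). Suppose that $F_R<0$.

Formula (3.3) involves no cancellation. It therefore delivers, with relative errors $O(u)$, the exact positive numbers $a_L,a_R$ that sum to one and satisfy

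$$a_L^2F_L+2a_La_RF_{LR}+a_R^2F_R=0.$$

When $h_j\neq0$, the sign of $\ell_j(a)$ is exactly that of $h_j(a-a_j)$. No $a_j$ lies strictly between the two neighbours selected in (b). So $w^L_jw^R_j\ge0$ for every $j$, and $w^*=a_Lw^L+a_Rw^R$ satisfies $|w^*|=a_L|w^L|+a_R|w^R|$.

Each of $F_L$, $F_{LR}$ and $F_R$ has an error of at most $O(mu)$ times the sum of the absolute values of its monomials. These three sums, weighted by $a_L^2$, $2a_La_R$ and $a_R^2$, add up to exactly $\bar F(w^*)$. Thus $|F(w^*)|=O(mu)\bar F(w^*)$.

The computed $w$ has entrywise relative error $O(u)$ with respect to $w^*$, again because there is no cancellation. Such an error changes $F$ and $\bar F$ by $O(u)\bar F$. So the same bound holds for $w$.

**Part (d).** Suppose that $\tau=0$. Since $T=O(1)$ and $|\sigma|=O(\phi)$, each modification changes $w$ by $O(u)$ as measured by $N$. This preserves (4.6) up to $O(u)$. It remains to check $F$.

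- If $T>0$, then $\bar F$ was $T(1+O(mu))$. The new terms $\tau g_iy_i$ have total absolute value $O(u)T$.
- If $T=\sigma=0$, then $y_i=0$ for $i>s$. Hence $F=\tau(\sum g_iy_i-\sigma)$, which is $O(mu)\bar F$.
- If $T=0\ne\sigma$, then
 $$F=\tau\Big(\sum_{i\le s}g_iy_i-\sigma\Big)+\tau g_my_m+(\tau\sigma-\kappa_my_m^2).$$
 The first term is $O(mu)\bar F$. The other two are $O(u)|\tau\sigma|=O(u)\bar F$.

Finally, all the claims are homogeneous in $w$, and the division by $\tau$ causes only entrywise relative errors $O(u)$. □

We can now prove the main result. It makes no assumption on the rank, the conditioning or the definiteness of the problem.

**Theorem 4.2.** *There are absolute constants $c_0,c_1>0$ with the following property, in the arithmetic of Section 2.1. Let $s<n<m$, let $C$ have no zero row or column, and let $mn^{3/2}u\le c_0$. Let $\Pi$ be any diagonal matrix of powers of two. Then the algorithm terminates after*

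$$O\big(mn^2+m\log m+(n^3+mn)\log\log(\chi/u)\big)$$

*operations, and its outputs $\hat x$ and $\hat\lambda$ satisfy*

$$\begin{bmatrix}0&0&B+\Delta B\\0&\Sigma_{pq}&A+\Delta A\\(B+\Delta B)^T&(A+\Delta A)^T&0\end{bmatrix}\begin{bmatrix}\hat\lambda\\ \tilde{\mathbf s}\\ \hat x\end{bmatrix}=\begin{bmatrix}d+\Delta d\\ b+\Delta b\\0\end{bmatrix} \tag{4.7}$$

*for some vector $\tilde{\mathbf s}$. With $\epsilon=c_1mn^{3/2}u$ and $\tilde z=[\hat\lambda^T,\tilde{\mathbf s}^T]^T$, we have*

$$\|\Pi^{-1}\Delta C(:,j)\|\le\epsilon\|\Pi^{-1}C(:,j)\|\ \ (1\le j\le n),\qquad |\Delta f|\le\epsilon|f|,\qquad \|\Pi(\hat z-\tilde z)\|\le\epsilon\|\Pi\hat z\|. \tag{4.8}$$

*Proof.* The operation count follows from Table 1. Let $w=(v,\alpha,1)$ be as in Lemma 4.1, and put $\nu=\nu(w)$.

**Exact orthogonality.** Let $\mu=F(w)/\bar F(w)$, with $\mu=0$ if $\bar F(w)=0$. Then $\mu=O(mu)$. Define

$$\tilde g_i=g_i\big(1-\mu\operatorname{sign}(g_iy_i)\big),\qquad \tilde\kappa_i=\kappa_i\big(1+\mu\operatorname{sign}(\kappa_i)\big),\qquad y_i'=\tilde g_i-\tilde\kappa_iy_i .$$

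Then $\sum y_iy_i'=F(w)-\mu\bar F(w)=0$. Set

$$(\tilde v_i,\tilde\alpha_i,\theta\tilde\omega_i,\tilde f_i)=\begin{cases}(y_i,\ y_i',\ \tilde\kappa_i,\ \tilde g_i)&\text{on heavy rows},\\ (y_i',\ y_i,\ 1/\tilde\kappa_i,\ \tilde g_i/\tilde\kappa_i)&\text{on light rows}.\end{cases}$$

By construction,

$$\theta\tilde\Omega\tilde v+\tilde\alpha=\tilde f,\qquad \tilde v^T\tilde\alpha=0,\qquad |\tilde\Omega-\Omega|\le O(mu)|\Omega|,\qquad |\tilde f-\bar f|\le O(mu)|\bar f|. \tag{4.9}$$

By (4.1) and (4.2), $\|\tilde v-v\|+\|\tilde\alpha-\alpha\|=O(\eta)\nu$. Moreover $\tilde v_i=v_i$ for $i\le s$, since the constraints are heavy.

**One perturbation for both equations.** We have $\hat\xi=Q^T\alpha+O(\eta)\nu$. Since $r_1=O(\eta)\nu$, both $\|\tilde\alpha-Q\hat\xi\|$ and $\|Q^T\tilde v\|$ are $O(\eta)\nu$. By (4.4), both $\|\hat\xi\|$ and $\|\tilde v\|$ are at least $\nu/200$. Lemma 2.1 therefore gives $\|\Delta Q\|=O(\eta)$ with

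$$(Q+\Delta Q)\hat\xi=\tilde\alpha,\qquad (Q+\Delta Q)^T\tilde v=0. \tag{4.10}$$

The triangular solve gives $(R+\Delta R)\hat x=\hat\xi$ with $|\Delta R|\le O(nu)|R|$.

**Restoring the signature.** We use a diagonal version of the congruence argument of Mastronardi & Van Dooren (2015, Lemma A.1). Write $\tilde\Omega=\Gamma\Omega\Gamma$, where $\Gamma=I+O(mu)$ is diagonal and $\Gamma_{ii}=1$ for $i\le s$. Define

$$C+\Delta C=\Pi\Gamma^{-1}(Q+\Delta Q)(R+\Delta R),\qquad f+\Delta f=\Pi\Gamma^{-1}\tilde f,\qquad \tilde z=\theta\Pi^{-1}\Gamma\tilde v .$$

Multiply the first equation of (4.9) by $\Pi\Gamma^{-1}$, and use (4.10) and $\Pi\Omega=J\Pi^{-1}$. This gives $J\tilde z+(C+\Delta C)\hat x=f+\Delta f$. The second equation of (4.10) gives $(C+\Delta C)^T\tilde z=0$.

The first $s$ entries of $\tilde z$ are $\theta v_i/\pi_i=\hat\lambda_i$, so (4.7) holds. The three bounds (4.8) follow, in order, from (3.1), from (4.9), and from $\|\Gamma\tilde v-v\|=O(\eta)\nu$ together with (4.4). □

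Define the *row-wise distance to ill-posedness* as the infimum of the numbers $\epsilon'$ for which some perturbation with $\|\Delta C(i,:)\|\le\epsilon'\|C(i,:)\|$, $1\le i\le m$, gives a problem that is not well posed.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, choose $\pi_i$ with $\|C(i,:)\|\le\pi_i\le4\|C(i,:)\|$. Then (4.7) holds with the bounds (1.3) and $\epsilon_r=4c_1(mn)^{3/2}u$. If the row-wise distance to ill-posedness exceeds $\epsilon_r$, then $\hat x$ is the unique minimizer of the perturbed problem. If $q=0$, then $\hat x$ is always a minimizer of it.*

*Proof.* By (4.8),

$$\|\Delta C(i,:)\|\le\pi_i\|\Pi^{-1}\Delta C\|_F\le\pi_i\epsilon\|\Pi^{-1}C\|_F\le\pi_i\epsilon\sqrt m .$$

Equation (4.7) says that $\hat x$ is feasible and stationary for the perturbed problem. In the first case this problem is well posed, and in the second it is convex. □

**Remark 4.4.** Dividing each perturbed constraint with $d_i\neq0$ by $1+\Delta d_i/d_i$ makes $\Delta d=0$. This adds $O(\epsilon)$ to the relative perturbation of each row of $B$, and $\hat\lambda$ is then exact only up to entrywise relative errors $\epsilon$.

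**Remark 4.5.** No algorithm can achieve $\tilde{\mathbf s}=\hat{\mathbf s}$ in general, even with normwise perturbations of order $u$. (The statement on $\mathbf s$ in Mastronardi & Van Dooren (2015) is made in rotated coordinates.)

To see this, let $p=q=n=1$, $s=0$, $A=[1+h,\,1]^T$ and $b=[b_1,\,0]^T$. Here $h\approx\sqrt u$ is a power of two and $b_1\in[1,2]$. For general data of this shape,

$$\mathbf s=\frac{A_2b_1-A_1b_2}{A_1^2-A_2^2}\begin{bmatrix}-A_2\\A_1\end{bmatrix}.$$

After relative perturbations of size $\epsilon'\le h/10$ we thus have $|\mathbf s_i|\ge1/(4h)$ and $\mathbf s_1+\mathbf s_2=b_1/(2+h)+O(\epsilon')$. If both $\mathbf s_i$ are floating point numbers, their sum is a multiple of $u/(2h)$. Choose $b_1$ so that $b_1/(2+h)$ is at least $u/(8h)$ away from all such multiples. Then $\epsilon'$ must be at least a constant times $\sqrt u$.

## 5. Sensitivity

The row-wise backward error yields a forward bound in which each row enters with its own size. Let $\rho$ be the vector of row norms of $C$. For a well-posed problem, partition the last $n$ rows of the inverse of the matrix in (1.2) as $[X,\,-Y]$, with $X\in\mathbb R^{n\times m}$.

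**Proposition 5.1.** *If (1.1) is well posed, then in the setting of Corollary 4.3*

$$\|\hat x-x\|\le\epsilon_r\Big(\big\|\,|X|\,(|f|+\|\hat x\|\rho)\big\|+\|Y\|\,\rho^T|\tilde z|\Big).$$

*Proof.* Move the perturbations in (4.7) to the right-hand side and subtract (1.2). This gives the exact identity

$$\hat x-x=X(\Delta f-\Delta C\hat x)+Y\Delta C^T\tilde z.$$

Now apply (1.3). □

The gain over a normwise bound can be arbitrarily large. Take $p=2$, $q=1$, $\gamma\ge1$ and

$$B=[1\ \ 1\ \ 1],\qquad d=1,\qquad A=\begin{bmatrix}\gamma&-\gamma&0\\0&1&-1\\1&0&0\end{bmatrix},\qquad b=\begin{bmatrix}\gamma\\1\\1\end{bmatrix}.$$

On $\operatorname{Ker}B$ the quadratic form is at least $x_1^2+2x_1x_2+5x_2^2$, so the problem is well posed. Setting the second row of $A$ to zero is a normwise relative perturbation of size at most $1/\gamma$, and it makes the form negative at $[1,1,-2]^T$. For $\gamma\ge1/u$, normwise stability therefore says nothing about the accuracy of $\hat x$.

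Now scale the first row of $A$ and $b$ by $1/\gamma$, as in Section 2.2. The augmented system then depends on $\gamma$ only through $\Omega=\mathrm{diag}\{0,\gamma^{-2},1,-1\}$. It is nonsingular for all $\gamma^{-2}\in[0,1]$, since the value $0$ corresponds to a well-posed problem with two constraints. By compactness its inverse is uniformly bounded. The perturbations (1.3) change this scaled system by $O(u)$, and $\|x\|\ge1/\sqrt3$. Hence our algorithm attains $\|\hat x-x\|=O(u)\|x\|$, uniformly in $\gamma$.

## 6. Conclusions

Strict backward stability for the ILSE problem can be achieved row by row in the matrices and entry by entry in the right-hand sides. The constant is polynomial in the dimensions, and the result includes the Lagrange multipliers.

The algorithm does more work than the antitriangular method, since it needs several factorizations and a short search for a scaling parameter. The results here are theoretical: we have not optimized the constants or tested an implementation. Entrywise bounds on $\Delta A$ and $\Delta B$ are not claimed.

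## Appendix. Proof of Lemma 3.1

### A.1 *Solving the shifted system*

Order the rows by increasing $|\omega_i|$, so that the heavy rows come first. Put $G=\theta\Omega+tI$. We solve

$$Gv+Q\xi=\bar f,\qquad Q^Tv=t\xi,$$

using $\hat Q$ in place of $Q$. With $\varrho=(\|v\|^2+\|\xi\|^2)^{1/2}$, we shall show that the computed vectors satisfy

$$\|D^{-1}(\bar f-Gv-Q\xi)\|+\|Q^Tv-t\xi\|=O(\eta)\varrho. \tag{A.1}$$

Subscripts $H$ and $L$ now denote heavy and light rows. On light rows $|G_{ii}|\ge0.9D_{ii}$. Eliminating $v_L=G_L^{-1}(\bar f_L-Q_L\xi)$ leaves

$$\begin{bmatrix}G_H&Q_H\\Q_H^T&-Z\end{bmatrix}\begin{bmatrix}v_H\\ \xi\end{bmatrix}=\begin{bmatrix}\bar f_H\\-k\end{bmatrix},\qquad Z=tI+Q_L^TG_L^{-1}Q_L,\qquad k=Q_L^TG_L^{-1}\bar f_L. \tag{A.2}$$

This matrix has norm $O(1)$, and the right-hand side has norm $O(\phi)$. Forming (A.2) from $\hat Q$ and recovering $v_L$ contribute $O(\eta)(\varrho+\phi)$ to the left-hand side of (A.1).

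We solve (A.2) by two-sided orthogonal elimination, as in the ULV method of Chandrasekaran *et al.* (2006). Call the first $n$ heavy equations and unknowns *active*. While at least $n$ further heavy rows remain, do the following.

1. Adjoin the next $n$ heavy equations and unknowns to the active ones.
2. Apply $n$ reflectors to these $2n$ equations, so that $n$ of them no longer involve $\xi$.
3. Apply $n$ reflectors to the $2n$ unknowns, so that those $n$ equations become a triangular system in $n$ unknowns. Replace any zero pivot by $u\theta|\omega_i|$, where $i$ is the last row adjoined. This number lies in $(0,u]$, since $i>s$ and row $i$ is heavy.
4. Solve the triangular system. Substitute the result in the other $n$ equations, which become the active ones, and in the last $n$ equations of (A.2). Accumulate the latter corrections separately from $k$.

The system that finally remains has order less than $3n$. Solve it by Householder QR, replacing zero pivots by $u$, and transform the unknowns back. There are at most $m/n$ stages, each costing $O(n^3)$.

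Consider a stage that reduces a system $K\zeta=r$, with $\|K\|=O(1)$, to $K'\zeta'=r'$. The reflectors act on blocks with $O(n)$ rows and columns and Frobenius norm $O(\sqrt n)$. Hence there are orthogonal matrices $U,V$ with

$$U^T(K+E)V=\begin{bmatrix}K_{11}&0\\K_{21}&K'\end{bmatrix},\qquad \|E\|=O(n^{5/2}u),$$

where $K_{11}$ is the computed triangular matrix. Including the errors in the triangular solve, the substitution and the back transformation, the computed vectors satisfy

$$\|r-K\zeta\|\le\|r'-K'\zeta'\|+O(n^{5/2}u)(\|\zeta\|+\|r\|+\phi).$$

The term $\phi$ covers the separate treatment of $k$. We also have

$$\|r\|\le\|r-K\zeta\|+O(\|\zeta\|),\qquad \|K'\|\le\|K\|+O(n^{5/2}u),\qquad \|\zeta'\|\le(1+O(n^2u))\|\zeta\|.$$

The residual of the last system obeys the same inequality without the primed term. Since $(m/n)\,n^{5/2}u=\eta$ is small, all the matrices have norm $O(1)$. Summing over the stages bounds the residual of (A.2) by $O(\eta)(\varrho+\phi)$.

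The left-hand side of (A.1) is therefore $O(\eta)(\varrho+\phi)$. On the other hand, $\phi=\|D^{-1}\bar f\|$ is at most that left-hand side plus $O(\varrho)$. So $\phi=O(\varrho)$, which proves both (A.1) and $\varrho>0$.

### A.2 *Properties of the triple*

Compute $\alpha=\hat Q\xi+tv$ and put $w(\theta,t)=(v,\alpha,1)$. Then $\alpha=Q\xi+tv+O(\eta)\varrho$, and (A.1) gives

$$r_0=O(\eta)\varrho,\qquad r_1=t(I-P)v+tQ\xi+O(\eta)\varrho,\qquad v^T\alpha=(t+O(\eta))\varrho^2,$$

$$\nu^2=(1+t^2)\|v\|^2+(1+2t^2)\|\xi\|^2+O(\eta)\varrho^2 .$$

Since $|t|\le1/10$, these imply the three estimates of Lemma 3.1.

### A.3 *Sharing the work when $t=0$*

For $t=0$ the stages involve neither $Z$ nor $k$. They depend on $\theta$ only through exact scalings by powers of two:

- the diagonal blocks and the pivots scale with $\theta$;
- the eliminated unknowns and the accumulated corrections scale with $1/\theta$;
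- the reflectors, the blocks coupling to $\xi$ and to the last $n$ equations, and the active right-hand side do not change.

We may therefore run the stages once through all $m$ rows and store the $O(n^2)$ results of each. We also store the sums $\sum_{i>jn}\hat Q(i,:)^T\hat Q(i,:)/\omega_i$ for $j\ge1$, which are defined because $n>s$. With the sorting, this costs $O(mn^2+m\log m)$.

For a given $\theta$ we use only the stages that consist of heavy rows. After rescaling, their results are exactly those that Section A.1 would compute. Completing $Z$ from a stored sum and solving the last system cost $O(n^3)$. Computing $k$, transforming back and recovering $v_L$ and $\alpha$ cost $O(mn)$. □
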